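\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hJ}{\widehat{J}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Nonexpansive resolvents in CAT$(\kappa)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether, for $\kappa>0$, the penalty term in the resolvent on a CAT$(\kappa)$ space can be chosen so that the resolvents of all convex, lower semi-continuous functions are nonexpansive. On a ball in a sphere of curvature $\kappa$ and dimension at least two, this is possible if and only if the radius is at most $\pi/(3\sqrt{\kappa})$. On certain compact CAT$(\kappa)$ spaces of arbitrarily small diameter it is impossible. However, once a single scalar weight in the penalty is chosen implicitly, nonexpansive resolvents exist in every complete CAT$(\kappa)$ space contained in an open ball of radius $\pi/(2\sqrt{\kappa})$.
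\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a convex function by iterating its resolvents. These mappings are nonexpansive in Hilbert spaces and, by work of Jost \cite{Jos95} and Mayer \cite{May98}, in complete CAT$(0)$ spaces, where the algorithm was studied by Ba\v{c}\'{a}k \cite{Bac13}. Thus no composition of resolvents amplifies an error, whatever functions and step sizes are used.

In a CAT$(\kappa)$ space $X$ with $\kappa>0$, several resolvents are in use. All of them have the form
\begin{equation}\label{def-res}
J^f_\lambda x=\argmin_{y\in X}\left[f(y)+\frac1\lambda\Psi_x(y)\right],\qquad x\in X,
\end{equation}
for some penalty $\Psi$. Ohta and P\'{a}lfia \cite{OhtPal15} keep the squared distance. Kimura and Kohsaka \cite{KimKoh16,KimKoh17} and Esp\'{i}nola and Nicolae \cite{EspNic16} work with the sum of
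\[\Psi^1_x(y)=\frac{1}{\kappa\cos(\sqrt{\kappa}d(x,y))}\qquad\text{and}\qquad \Psi^2_x(y)=-\frac{\cos(\sqrt{\kappa}d(x,y))}{\kappa},\]
and it is observed in \cite[Remark 3.8]{EspNic16} that there is freedom in the choice of $\Psi$. None of these resolvents is nonexpansive. Indeed, if the penalty is an increasing function of the distance, the resolvent of an indicator function is a metric projection. Take two short meridian arcs of the unit sphere which cross the equator at a small distance $a$ from each other. A composition of $n$ alternating projections between them has Lipschitz constant at least $(\cos a)^{-n}$. The literature therefore relies on weaker properties: the resolvents are firmly spherically nonspreading \cite{KimKoh16}, pointwise almost $\alpha$-firmly nonexpansive \cite{LauLuk21} or quasi-nonexpansive \cite{MRP24}. On the other hand, the gradient flow of a convex function is nonexpansive even when $\kappa>0$ (see \cite{OhtPal17}).

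This raises a question that does not seem to have been considered: can the freedom in \eqref{def-res} be used to make all resolvents nonexpansive? Fix a point $o\in X$, write
\[h(x)=\cos(\sqrt{\kappa}d(o,x)),\qquad \rho(x,y)=\frac{2}{\sqrt{\kappa}}\sin\frac{\sqrt{\kappa}d(x,y)}{2},\qquad \Theta_x(y)=\frac{\rho(x,y)^2}{h(y)},\]
so that $\Theta_x=2(1+\kappa\Psi^2_x)\Psi^1_o$, and consider the penalty
\begin{equation}\label{def-Psi}
\Psi_x(y)=h(x)\,\Theta_x(y).
\end{equation}
It tends to $d(x,y)^2$ as $\kappa\to0$. We show that on a sphere of any dimension, finite or not, its resolvents are nonexpansive on the ball of radius $\pi/(3\sqrt{\kappa})$ about $o$ (Theorem \ref{thm-sphere}). In dimension at least two, no penalty at all has this property on a larger ball (Theorem \ref{thm-sharp}). For general CAT$(\kappa)$ spaces the answer is negative however small the diameter is (Theorem \ref{thm-branch}). The two negative results assume no differentiability of $\Psi$ and no regularity in $x$.

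Both obstructions disappear if the weight $h(x)$ in \eqref{def-Psi} is evaluated at the output of the resolvent instead of its input. The resulting mapping is well-defined and nonexpansive in every complete CAT$(\kappa)$ space all of whose points are at distance less than $\pi/(2\sqrt{\kappa})$ from $o$ (Theorem \ref{thm-implicit}). This includes all spaces considered in \cite{KimKoh16,KimKoh17,EspNic16}. The associated proximal point and splitting algorithms converge, and their iterates are nonexpansive functions of the starting point (Theorem \ref{thm-alg}).

The device of dividing $1-\cos d(x,y)$ by cosines of distances to a center goes back to J\"{a}ger and Kaul \cite{JagKau79}, and related convex functions were found by Kendall \cite{Ken91}. The earlier result closest to Theorem \ref{thm-implicit} is due to Lytchak and Petrunin \cite{LytPet21}, who used a flow to construct nonexpansive retractions of CAT$(1)$ spaces onto closed convex subsets of radius at most $\pi/2$. For indicator functions, Theorem \ref{thm-implicit} gives a variational formula for such a retraction, under stronger hypotheses than theirs.

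\section{Preliminaries}

For background on CAT$(\kappa)$ spaces we refer to \cite{Bri99}. Throughout, $(X,d)$ is a complete CAT$(\kappa)$ space with $\kappa>0$, and $o\in X$ satisfies
\begin{equation}\label{standing}
d(o,x)<\pi/(2\sqrt{\kappa})\qquad\text{for all }x\in X.
\end{equation}
Any two points of $X$ are then joined by a unique geodesic, which we parametrize by arc length. Rescaling the metric, we assume that $\kappa=1$ everywhere except in the statements of the theorems. Thus $\rho^2=2-2\cos d$ and $|h(x)-h(y)|\le\rho(x,y)$.

By Berestovskii's theorem \cite[Theorem II.3.14]{Bri99}, the Euclidean cone over $X$ is CAT$(0)$, and $\rho$ is the restriction of its metric to $X$. Reshetnyak's four-point inequality in the cone gives
\begin{equation}\label{four-point}
\rho(x,p')^2+\rho(x',p)^2\le\rho(x,x')^2+\rho(p,p')^2+2\rho(x,p)\rho(x',p')
\end{equation}
for $x,x',p,p'\in X$. Moreover, for $x\in X$ and a geodesic $\gamma:[0,D]\to X$ with $D>0$, the function $g=\cos d(x,\cdot)$ satisfies
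\begin{equation}\label{concave}
g(\gamma(s))\sin D\ge g(\gamma(0))\sin(D-s)+g(\gamma(D))\sin s,\qquad s\in[0,D].
\end{equation}
This is the CAT$(0)$ inequality for $x$ and the chord of the flat sector over $\gamma$, so no bound on the perimeter is needed. Both facts are also used in \cite[Sections 2.3 and 3.1]{BBS26}.

Denote by $\Gamma(X)$ the set of proper, lower semi-continuous functions $f:X\to(-\infty,\infty]$ that are convex along geodesics. Such a function is bounded below: if $f(x)<\infty$, then $f\ge f(x)-1$ on a ball of some radius $\eta<\pi$ about $x$, and convexity gives $f\ge f(x)-\pi/\eta$ on $X$.

A {\it penalty} on $X$ is a family $\Psi=(\Psi_x)_{x\in X}$ of real-valued functions in $\Gamma(X)$ such that $x$ is the only minimum point of $\Psi_x$. We normalize $\Psi_x(x)=0$. A penalty is called {\it nonexpansive} if, for all $f\in\Gamma(X)$ and $\lambda>0$, formula \eqref{def-res} defines a single-valued mapping on $X$ with $d(J^f_\lambda x,J^f_\lambda x')\le d(x,x')$. This property passes to positive multiples of $\Psi$ and to its restrictions to closed convex subsets. The condition on the minimum point says that the resolvent of $f=0$ is the identity. Convexity of $\Psi_x$ is no restriction either. If a lower semi-continuous function on a segment is not convex, subtracting a suitable supporting line of its convex envelope produces two minimum points, so single-valuedness fails for some $f$ that is affine on the segment and infinite elsewhere.

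A sequence $(x_n)$ {\it $\Delta$-converges} to $x$ if, for each subsequence $(x_{n_i})$, $x$ is the only minimum point of $\limsup_i d(\cdot,x_{n_i})$. We need the following consequence of \cite[Lemmas 2.4 and 2.5]{KimKoh17}.

\begin{lemma}\label{lemma-Delta}
Suppose all distances in $X$ are less than $\pi/2$ and $f\in\Gamma(X)$ attains its minimum. If $f(x_n)\to\min f$ and $(d(x_n,z))$ is nonincreasing for every minimum point $z$, then $(x_n)$ $\Delta$-converges to a minimum point of $f$.
\end{lemma}

Finally, a {\it cap} is a closed ball of radius less than $\pi/2$ in $\mathbb{S}^2\subset\mathbb{R}^3$. Tangent vectors are regarded as elements of $\mathbb{R}^3$, and $\log_z$ is the inverse of $\exp_z$. A real-valued convex function $g$ on a cap is locally Lipschitz in the interior. At each interior point $z$, the set $\partial g(z)$ of tangent vectors $\sigma$ with $g\ge g(z)+\ip{\sigma}{\log_z(\cdot)}$ is nonempty (see \cite[Chapter 3]{Udr94}).

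\section{Main results}

We begin with the uniform convexity of $\Theta_x$, which shows in particular that \eqref{def-Psi} is a penalty with single-valued resolvents. Put $\delta(t)=(1-\cos(t/2))^2$.

\begin{lemma}\label{lemma-uc}
If $x,y,z\in X$ and $m$ is the midpoint of $y$ and $z$, then
\[\Theta_x(m)\le\tfrac12\Theta_x(y)+\tfrac12\Theta_x(z)-\delta(d(y,z)).\]
Hence $\Theta_x$ is convex and, for $f\in\Gamma(X)$, the function $F=f+\Theta_x$ has a unique minimum point $p$, which satisfies $F(y)\ge F(p)+2\delta(d(y,p))$ for all $y\in X$.
\end{lemma}
\begin{proof}
Let $k=\cos(d(y,z)/2)$, $a=\rho(x,y)$ and $b=\rho(x,z)$, so that $(a-b)^2\le\rho(y,z)^2=4(1-k^2)$. Applying \eqref{concave} to $\cos d(x,\cdot)$ and to $h$, we get
\[\Theta_x(m)\le\frac{a^2+b^2-4(1-k)}{h(y)+h(z)}\le\frac{\frac12(a+b)^2-2(1-k)^2}{h(y)+h(z)}\le\frac{a^2}{2h(y)}+\frac{b^2}{2h(z)}-(1-k)^2,\]
where the last step uses the Cauchy--Schwarz inequality and $h\le1$. As $\Theta_x$ is continuous, it is convex. The function $F$ is bounded below, lower semi-continuous and satisfies the same midpoint inequality. Its minimizing sequences are therefore Cauchy and converge to a minimum point $p$. The midpoint inequality for $y$ and $p$ gives the last assertion.
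\end{proof}

\begin{theorem}\label{thm-sphere}
Let $X$ be a closed ball with center $o$ and radius at most $\pi/(3\sqrt{\kappa})$ in the sphere of radius $1/\sqrt{\kappa}$ of a real Hilbert space. Then the penalty \eqref{def-Psi} is nonexpansive.
\end{theorem}
\begin{proof}
Suppose that $z_i=J^f_\lambda x_i$, $i=0,1$, satisfy $L=d(z_0,z_1)>d(x_0,x_1)$. Let $z(t)$, $t\in[0,L]$, be the geodesic from $z_0$ to $z_1$ and $w=z'$, so that $w'=-z$. Let $x(t)$, $t\in[0,L]$, run from $x_0$ to $x_1$ along the geodesic at constant speed. Its velocity $v$ satisfies $|v|<1$ and $v\perp x$, and $h(x)=\ip{o}{x}\ge1/2$. Set
\[q=\frac{\ip{o}{w}}{h(z)},\qquad \xi=\ip{x}{w}+q(1-\ip{x}{z}),\qquad G=-\frac{h(x)}{h(z)}\,\xi.\]
The derivative of $\Psi_x$ at $z$ in the direction $w$ is $2G$. By the minimality of $z_0,z_1$ and the convexity of $f$,
\begin{equation}\label{eq-G}
2G(L)\le\lambda\,\frac{f(z_0)-f(z_1)}{L}\le2G(0).
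\end{equation}
We contradict this by proving that $G'>0$. Let
\[W=w+q(x-z),\qquad Y=W+\xi\left(\frac{o}{h(x)}-2x\right).\]
From $q'=-1-q^2$ we obtain $\xi'=\ip{v}{w-qz}-1-q\xi$, and so
\[G'=\frac{h(x)}{h(z)}\bigl(1+2q\xi-\ip{v}{Y}\bigr).\]
Now $|W|^2=1+2q\xi$, $\ip{W}{x}=\xi$ and $\ip{W}{o}=qh(x)$. Consequently,
\[|Y|^2=1+4q\xi+\left(\frac{1}{h(x)^2}-4\right)\xi^2\le1+4q\xi\le|W|^4,\]
which gives $G'\ge(1-|v|)|W|^2h(x)/h(z)$. If $W=0$, then $0=\ip{W}{z}=q(\ip{x}{z}-1)$, so $q=0$ or $x=z$, and in both cases $W=w\ne0$. Thus $G'>0$.
\end{proof}

\begin{remark}
For $n\le3$, the theorem provides a nonexpansive penalty on every closed convex set $C\subset\mathbb{S}^n$ of diameter at most $\pi/2$. Indeed, the point $p$ of least norm in the Euclidean convex hull of $C$ is a convex combination of $n+1$ points of $C$. These have nonnegative inner products, so $|p|^2\ge1/(n+1)$ and $\ip{x}{p/|p|}\ge|p|\ge1/2$ on $C$.
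\end{remark}

We turn to the negative results. The next three lemmas show that an arbitrary nonexpansive penalty on a cap agrees to second order with a multiple of the squared distance, and that its third-order part has a monotonicity property.

\begin{lemma}\label{lemma-slope}
Let $\Psi$ be a nonexpansive penalty on $X$, let $x,x'\in X$ and let $\gamma$ be a geodesic. If $s,s'$ are interior parameters of $\gamma$ with $s'-s>d(x,x')$, then the one-sided derivatives satisfy
\[(\Psi_x\circ\gamma)'_+(s)\le(\Psi_{x'}\circ\gamma)'_-(s').\]
In particular, for $L=d(x,x')$, the function $s\mapsto\Psi_{x'}(\gamma(s+L))-\Psi_x(\gamma(s))$ is nondecreasing as long as $s$ and $s+L$ are interior parameters.
\end{lemma}
\begin{proof}
Call the two derivatives $\alpha$ and $\alpha'$. If $\alpha>\alpha'$, there is a convex quadratic polynomial $\varphi$ with $\varphi'(s)=-\alpha$ and $\varphi'(s')=-\alpha'$. Define $f\in\Gamma(X)$ by $f\circ\gamma=\varphi$ and $f=\infty$ off $\gamma$. Then $J^f_1x=\gamma(s)$ and $J^f_1x'=\gamma(s')$, which contradicts nonexpansiveness. The last assertion follows by integration when $L>d(x,x')$, and then by continuity when $L=d(x,x')$.
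\end{proof}

\begin{lemma}\label{lemma-quadratic}
If $\Psi$ is a nonexpansive penalty on a cap $B$, then there exists $c>0$ such that
\[\sigma=-c\log_zx+O(d(x,z)^2)\qquad\text{for all }z\ne x\text{ and }\sigma\in\partial\Psi_x(z)\]
as $d(x,z)\to0$, uniformly for $x$ in compact subsets of the interior of $B$.
\end{lemma}
\begin{proof}
All points below are interior points of $B$. By Lemma \ref{lemma-slope}, if $d(x,x')<d(z,z')$ and $\tau,\tau'$ are the initial and final tangents of the geodesic from $z$ to $z'$, then
\begin{equation}\label{eq-slope}
\ip{\sigma}{\tau}\le\ip{\sigma'}{\tau'}\qquad\text{for all }\sigma\in\partial\Psi_x(z),\ \sigma'\in\partial\Psi_{x'}(z').
\end{equation}
Fix a compact set $K$ and $\ell>0$ such that the closed $3\ell$-neighborhood of $K$ lies in the interior of $B$. Let $K'$ be the closed $\ell$-neighborhood of $K$.

{\it Step 1.} Let $x\in K'$, $z=\exp_x\zeta$ with $0<r=|\zeta|<\ell$, and $\sigma\in\partial\Psi_x(z)$. Since $z$ is not a minimum point, $\sigma\ne0$. Put $e=-r^{-1}\log_zx$. By the law of cosines, if a unit vector $\tau$ at $z$ satisfies $\ip{e}{\tau}<-\tan(r/2)\cot\ell$, then $d(x,\exp_z(\ell\tau))<\ell$. Taking $x'=z'=\exp_z(\ell\tau)$ and $\sigma'=0$ in \eqref{eq-slope}, we get $\ip{\sigma}{\tau}\le0$ for all such $\tau$. So the angle between $\sigma$ and $e$ is $O(r)$, and
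\begin{equation}\label{eq-direction}
\sigma=q(x,\zeta)\bigl(\zeta+O(|\zeta|^2)\bigr),\qquad\text{where }q(x,\zeta)=|\sigma|/|\zeta|>0.
\end{equation}
The number $q(x,\zeta)$ may depend on $\sigma$; what follows holds for every choice.

{\it Step 2.} Let $x,x'\in K'$ with $d(x,x')$ bounded away from $0$, and let $w,w'$ be the initial and final tangents of the geodesic from $x$ to $x'$. Fix $M>0$ and consider $z=\exp_x\zeta$ and $z'=\exp_{x'}\zeta'$ with $|\zeta|,|\zeta'|\le M\eps$. Then $\tau=w+O(\eps)$, $\tau'=w'+O(\eps)$ and
\[d(z,z')=d(x,x')+\ip{\zeta'}{w'}-\ip{\zeta}{w}+O(\eps^2).\]
Choose $A$ larger than the constant in the last error term. By \eqref{eq-slope} and \eqref{eq-direction}, for small $\eps$,
\begin{equation}\label{eq-move}
\ip{\zeta'}{w'}-A\eps^2=\ip{\zeta}{w}\ge\eps/5\quad\Longrightarrow\quad q(x,\zeta)\le(1+O(\eps))\,q(x',\zeta').
\end{equation}

{\it Step 3.} We apply \eqref{eq-move} around a triangle. Let $x\in K$ and let $\zeta_0,\zeta_3$ be vectors at $x$ with norms in $[\eps/2,\eps]$. Put $u=\zeta_0/|\zeta_0|$ and pick a unit vector $v$ at $x$ with $|\ip{u}{v}|\le1/2$ and $\ip{\zeta_3}{v}\ge|\zeta_3|/2$. Consider the closed path with successive vertices $x$, $x_1=\exp_x(\ell u)$, $x_2=\exp_x(-\ell v)$, $x$. Its sides and angles are bounded away from $0$ and $\pi$ in terms of $\ell$. Define vectors $\zeta_1$ at $x_1$ and $\zeta_2$ at $x_2$ by prescribing their inner products with the incoming and outgoing tangents to be
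\[\bigl(|\zeta_0|+A\eps^2,\ \eps\bigr)\qquad\text{and}\qquad\bigl(\eps+A\eps^2,\ \ip{\zeta_3}{v}-A\eps^2\bigr),\]
respectively. When $A\eps\le1/20$ these numbers lie in $[\eps/5,2\eps]$, so $|\zeta_i|\le M\eps$ with $M$ depending only on $\ell$. Three applications of \eqref{eq-move} yield $q(x,\zeta_0)\le(1+O(\eps))q(x,\zeta_3)$.

Hence the oscillation of $\ln q(x,\cdot)$ on the annulus $\eps/2\le|\zeta|\le\eps$ is $O(\eps)$. Summing over dyadic annuli, we find $c(x)\in(0,\infty)$ with $q(x,\zeta)=c(x)(1+O(|\zeta|))$, uniformly for $x\in K$. For any distinct interior points $x,x'$, one more application of \eqref{eq-move} gives $c(x)\le c(x')$. Thus $c$ is constant, and \eqref{eq-direction} completes the proof.
\end{proof}

Dividing $\Psi$ by $c$, we may assume that $c=1$. Then $E_x=\Psi_x-\frac12d(x,\cdot)^2$ has gradient $O(d(x,\cdot)^2)$ almost everywhere, so it is $O(r^2)$-Lipschitz on the ball of radius $r$ about $x$. Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$ and define, for a tangent vector $\zeta$ at an interior point $x$,
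\[\chi_x(\zeta)=\lim_{n\to\mathcal{U}}n^3E_x(\exp_x(\zeta/n)).\]
With a constant $C$ that is uniform for $x$ in compact subsets of the interior,
\begin{equation}\label{eq-Lip}
\chi_x(0)=0,\qquad|\chi_x(\zeta)-\chi_x(\zeta')|\le C\max\{|\zeta|,|\zeta'|\}^2|\zeta-\zeta'|.
\end{equation}

\begin{lemma}\label{lemma-cubic}
Let $x,x'$ be interior points of $B$ at distance $L>0$, let $w,w'$ be the initial and final tangents of the geodesic from $x$ to $x'$, and let $\nu$ be a unit vector orthogonal to $x$ and $x'$. For all $y,y'\in\mathbb{R}$, the function
\[s\mapsto\chi_{x'}(sw'+y'\nu)-\chi_x(sw+y\nu)+sQ,\qquad Q=\frac{(y^2+y'^2)\cos L-2yy'}{2\sin L},\]
is nondecreasing on $\mathbb{R}$.
\end{lemma}
\begin{proof}
For small $\eps>0$, let $\gamma$ be the great circle through $\exp_x(\eps y\nu)$ and $\exp_{x'}(\eps y'\nu)$. Parametrize it so that its points nearest to $x$ and $x'$ are $\gamma(0)$ and $\gamma(L_\eps)$, with $L_\eps\to L$. The signed distances of $x$ and $x'$ from $\gamma$ are $a=\eps y+O(\eps^2)$ and $a'=\eps y'+O(\eps^2)$. The identity $\cos L=\cos a\cos a'\cos L_\eps+\sin a\sin a'$ gives $L-L_\eps=\eps^2Q+O(\eps^3)$. For bounded $s$, the points $z=\gamma(\eps s)$ and $z'=\gamma(\eps s+L)$ therefore satisfy
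\begin{align*}
d(x,z)^2&=a^2+\eps^2s^2+O(\eps^4),&\log_xz&=\eps(sw+y\nu)+O(\eps^2),\\
d(x',z')^2&=a'^2+\eps^2s^2+2\eps^3sQ+O(\eps^4),&\log_{x'}z'&=\eps(sw'+y'\nu)+O(\eps^2).
\end{align*}
By the Lipschitz bound for $E_x$ and $E_{x'}$, the difference $\Psi_{x'}(z')-\Psi_x(z)$ equals
\[\frac{a'^2-a^2}{2}+E_{x'}\bigl(\exp_{x'}\eps(sw'+y'\nu)\bigr)-E_x\bigl(\exp_x\eps(sw+y\nu)\bigr)+\eps^3sQ+O(\eps^4).\]
It is nondecreasing in $s$ by Lemma \ref{lemma-slope}. Discard the first term, which does not depend on $s$, divide by $\eps^3$ and take the limit along $\mathcal{U}$ with $\eps=1/n$.
\end{proof}

We will use two special cases: $Q=-y^2\tan(L/2)$ if $y'=y$, and $Q=y^2\cot(L/2)$ if $y'=-y$.

\begin{theorem}\label{thm-sharp}
Let $X$ be a closed ball of radius $R\in(\pi/(3\sqrt{\kappa}),\pi/(2\sqrt{\kappa}))$ in the sphere of radius $1/\sqrt{\kappa}$ of a real Hilbert space of dimension at least three. Then there is no nonexpansive penalty on $X$.
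\end{theorem}
\begin{proof}
Suppose there is one. By restriction, we may assume that $X$ is a cap with center $o$. Fix $r\in(\pi/3,R)$ and let $x_\theta$ be the point with polar coordinates $(r,\theta)$. Write tangent vectors at $x_\theta$ as pairs $(a,b)$ in the orthonormal frame formed by the outward and the counterclockwise directions. Let $\overline\chi(a,b)$ be the value of a fixed translation-invariant mean on the bounded function $\theta\mapsto\chi_{x_\theta}(a,b)$, $\theta\in\mathbb{R}$, and put
\[\omega(a,b)=\overline\chi(a,b)-\overline\chi(-a,b).\]

For $\alpha\in(0,\pi)$, the geodesic leaving $x_\theta$ in the direction $w=(-\sin\alpha,\cos\alpha)$ meets the circle again at a point $x_{\theta+\beta}$, with $\beta$ independent of $\theta$. It arrives with direction $w'=(\sin\alpha,\cos\alpha)$, and its length satisfies $\tan(L/2)=\tan r\sin\alpha$. The vector $\nu$ can be taken to have coordinates $(\cos\alpha,\sin\alpha)$ at the first endpoint and $(\cos\alpha,-\sin\alpha)$ at the second. We apply Lemma \ref{lemma-cubic} to these chords and take the mean in $\theta$.

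First let $\alpha=\pi/2$ and $y=y'=b$. Then $s\mapsto\overline\chi(s,-b)-\overline\chi(-s,b)-sb^2\tan r$ is nondecreasing. Comparing its values at $\pm a$, we obtain
\begin{equation}\label{eq-lower}
\omega(a,b)+\omega(a,-b)\ge2ab^2\tan r,\qquad a\ge0.
\end{equation}

Next let $\alpha$ be arbitrary and $y=-y'$. If $sw'+y'\nu$ has coordinates $(a,b)$, then $sw+y\nu$ has coordinates $(-a,b)$. Hence
\[s\mapsto\omega(s\sin\alpha+y'\cos\alpha,\ s\cos\alpha-y'\sin\alpha)+\frac{sy'^2\cot r}{\sin\alpha}\]
is nondecreasing. Any two points $(a,b)$ and $(a',b')$ with $a<a'$ lie on one of these lines, at parameters $s<s'$ with $a'-a=(s'-s)\sin\alpha$ and $|ab'-a'b|=(s'-s)|y'|$. Therefore
\[\omega(a,b)-\omega(a',b')\le\frac{(ab'-a'b)^2}{a'-a}\cot r.\]
Sum this over finer and finer partitions of the curves $t\mapsto(t,\pm t^{-2})$, $t\in[a,1]$, where $0<a<1$. In the limit,
\[\omega(a,\pm a^{-2})-\omega(1,\pm1)\le\cot r\int_a^19t^{-4}\,dt\le3a^{-3}\cot r.\]
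Together with \eqref{eq-lower} for $b=a^{-2}$, this gives
\[2a^{-3}(\tan r-3\cot r)\le\omega(1,1)+\omega(1,-1).\]
Letting $a\searrow0$, we conclude that $\tan^2r\le3$, contrary to $r>\pi/3$.
\end{proof}

When geodesics are allowed to branch, no restriction on the size of the space helps.

\begin{theorem}\label{thm-branch}
For every $\kappa>0$ there exist compact, two-dimensional CAT$(\kappa)$ spaces of arbitrarily small diameter on which there is no nonexpansive penalty.
\end{theorem}
\begin{proof}
Let $B$ be a cap with center $o$ and small radius $2r$. Let $p_+,p_-$ be the points at distance $r$ from $o$ on a diameter, and let $\ell_\pm$ be the chord through $p_\pm$ perpendicular to this diameter. Along each $\ell_\pm$, glue to $B$ a second copy of the piece of $B$ that $\ell_\pm$ separates from $o$. By Reshetnyak's gluing theorem \cite[Theorem II.11.1]{Bri99}, the resulting space $X$ is CAT$(1)$. It contains $B$ as a convex subset and has diameter at most $4r$.

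The closed ball of radius $r$ about $p_+$ consists of three half-caps bounded by $\ell_+$: an outer one $P_1\subset B$, an inner one $P_2\subset B$, and $P_3$ in the attached copy. The union of any two is a convex subset of $X$ isometric to a cap. Suppose $\Psi$ is a nonexpansive penalty on $X$, normalized so that $c=1$ on $B$. Each of the caps $P_j\cup P_3$, $j=1,2$, shares an open set with $B$, so $c=1$ on them as well.

For $N\in\mathbb{N}$, let $x_k\in\ell_+$ be the point at signed distance $kN^{-2}$ from $p_+$, and let $x_k'\in P_3$ be the point at distance $N^{-2}$ from $x_k$ on the perpendicular to $\ell_+$. In the cap $P_j\cup P_3$, write vectors at $x_k$ as $(a,b)$, where $a$ is the normal component, positive towards $P_j$, and $b$ is the component along $\ell_+$. Carry this frame to $x'_k$ by parallel transport. With $\chi$ computed in this cap, set
\[A_j=\lim_{N\to\mathcal{U}}\frac1N\sum_{k=1}^N\chi_{x_k},\qquad A'=\lim_{N\to\mathcal{U}}\frac1N\sum_{k=1}^N\chi_{x'_k}.\]
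These functions on $\mathbb{R}^2$ satisfy \eqref{eq-Lip}. The function $A'$ does not depend on $j$, because $x_k'$ has a neighborhood contained in $P_3$.

Fix $i\in\mathbb{Z}$. As $N\to\infty$, the length of the geodesic from $x'_k$ to $x_{k+i}$ tends to $0$ and its tangents at both ends tend to $(1,i)/\sqrt{1+i^2}$, uniformly in $k$. Apply Lemma \ref{lemma-cubic} with $y=y'$ and average over $k$. The shift of the index changes the average by $O(1/N)$. Using \eqref{eq-Lip}, we see that $A_j-A'$ is nondecreasing in the direction $(1,i)$. Thus
\[(A_j-A')(a,b)\le(A_j-A')(a+t/i,b+t)\qquad\text{whenever }ti>0.\]
Letting $i\to\pm\infty$ shows that $A_j-A'$ is independent of $b$. Hence so is $A_1-A_2$.

Now define $A_+$ as the same limit of averages of $\chi_{x_k}$, but computed in $B$, with $a$ positive towards $P_1$. For $a\ge0$ we have $A_+(a,b)=A_1(a,b)$ and $A_+(-a,b)=A_2(a,b)$. By \eqref{eq-Lip},
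\begin{equation}\label{eq-even}
A_+(a,1)-A_+(-a,1)=A_+(a,0)-A_+(-a,0)=O(a^3).
\end{equation}
Reflect the points $x_k$ and their frames by the symmetry of $B$ that interchanges $p_+$ and $p_-$ and fixes the perpendicular diameter. The same construction at $p_-$ gives a function $A_-$ which also satisfies \eqref{eq-even}.

Finally, apply Lemma \ref{lemma-cubic} in $B$, with $y=y'=1$, to the geodesics from the mirror image of $x_k$ to $x_k$. As $N\to\infty$, they converge to the geodesic from $p_-$ to $p_+$, uniformly for $1\le k\le N$. After averaging, we find that $s\mapsto A_+(s,1)-A_-(-s,1)-s\tan r$ is nondecreasing. Comparing its values at $\pm a$, we get
\[2a\tan r\le A_+(a,1)-A_+(-a,1)+A_-(a,1)-A_-(-a,1)=O(a^3),\]
which is false for small $a>0$.
\end{proof}

In general, then, one has to leave the form \eqref{def-res}. It turns out to be enough to make one number implicit. Given $f\in\Gamma(X)$, $\lambda>0$ and $x\in X$, we look for a point $p$ such that
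\begin{equation}\label{def-implicit}
p=\argmin_{y\in X}\left[f(y)+\frac{h(p)}{\lambda}\,\Theta_x(y)\right].
\end{equation}
The following variational inequality is obtained by the method of \cite[Theorem 4.6]{KimKoh16} and \cite[Lemma 3.1]{EspNic16}. Its new feature is the weight in the last term.

\begin{lemma}\label{lemma-ineq}
If $p$ satisfies \eqref{def-implicit}, $f(z)<\infty$ and $D=d(p,z)$, then
\[\lambda\,\frac{\sin D}{D}\bigl(f(p)-f(z)\bigr)\le\rho(x,z)^2-\rho(p,z)^2-\frac{h(z)}{h(p)}\rho(x,p)^2,\]
where $\sin D/D$ is read as $1$ if $D=0$.
\end{lemma}
\begin{proof}
Both sides vanish if $D=0$, so let $\gamma:[0,D]\to X$ be the geodesic from $p$ to $z\ne p$. Put $t=\Theta_x(p)\ge0$ and $g=2\cos d(x,\cdot)+th$. Then $g$ satisfies \eqref{concave}, $g(p)=2$ and $\Theta_x-t=(2-g)/h$. By the convexity of $f$ and the minimality of $p$,
\begin{align*}
\frac{\lambda s}{D}\bigl(f(p)-f(z)\bigr)&\le\lambda\bigl(f(p)-f(\gamma(s))\bigr)\le h(p)\bigl(\Theta_x(\gamma(s))-t\bigr)\\
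&\le\frac{h(p)}{h(\gamma(s))}\cdot\frac{2\sin D-2\sin(D-s)-g(z)\sin s}{\sin D}.
\end{align*}
Multiply by $(\sin D)/s$ and let $s\searrow0$. The right-hand side tends to $2\cos D-g(z)$, which equals $\rho(x,z)^2-\rho(p,z)^2-th(z)$.
\end{proof}

\begin{theorem}\label{thm-implicit}
Let $X$ be a complete CAT$(\kappa)$ space satisfying \eqref{standing}, $f\in\Gamma(X)$ and $\lambda>0$. For every $x\in X$, equation \eqref{def-implicit} has a unique solution $p=\hJ^f_\lambda x$. If $p'=\hJ^f_\lambda x'$, then
\begin{equation}\label{eq-firm}
\rho(p,p')^2+h(p)h(p')\left(\frac{\rho(x,p)}{h(p)}-\frac{\rho(x',p')}{h(p')}\right)^2\le\rho(x,x')^2.
\end{equation}
In particular, $\hJ^f_\lambda$ is nonexpansive with respect to $d$. Its fixed points are exactly the minimum points of $f$.
\end{theorem}
\begin{proof}
Let $p,p'$ be any solutions corresponding to $x,x'$. Apply Lemma \ref{lemma-ineq} to $(x,p)$ with $z=p'$ and to $(x',p')$ with $z=p$. When the two inequalities are added, the terms containing $f$ cancel, and we get
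\[2\rho(p,p')^2+\frac{h(p')}{h(p)}\rho(x,p)^2+\frac{h(p)}{h(p')}\rho(x',p')^2\le\rho(x,p')^2+\rho(x',p)^2.\]
Now \eqref{four-point} gives \eqref{eq-firm}. As $\rho$ is a strictly increasing function of $d$, it follows that $d(p,p')\le d(x,x')$. This also proves uniqueness.

For existence, let $p_\mu$ be the minimum point of $\mu f+\Theta_x$, $\mu>0$. We need $\mu$ with $\mu h(p_\mu)=\lambda$. By Lemma \ref{lemma-uc},
\begin{equation}\label{eq-path}
2\delta(d(p_\mu,p_{\mu'}))\le\mu\bigl(f(p_{\mu'})-f(p_\mu)\bigr)+\Theta_x(p_{\mu'})-\Theta_x(p_\mu).
\end{equation}
Adding the symmetric inequality, we obtain $4\delta(d(p_\mu,p_{\mu'}))\le(\mu-\mu')(f(p_{\mu'})-f(p_\mu))$. So $\mu\mapsto f(p_\mu)$ is nonincreasing, hence locally bounded, and $\mu\mapsto p_\mu$ is continuous. Clearly $\mu h(p_\mu)\to0$ as $\mu\to0$. For every $y$,
\[\Theta_x(p_\mu)/\mu\le f(y)-\inf f+\Theta_x(y)/\mu,\]
so $\Theta_x(p_\mu)=o(\mu)$ as $\mu\to\infty$. Moreover, $h(y)\le h(x)/2$ implies $\rho(x,y)\ge h(x)/2$, and thus
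\[\frac{1}{h(p_\mu)}\le\max\left\{\frac{2}{h(x)},\frac{4\Theta_x(p_\mu)}{h(x)^2}\right\}=o(\mu).\]
Therefore $\mu h(p_\mu)\to\infty$, and the intermediate value theorem applies.

If $x$ minimizes $f$, then $p=x$ solves \eqref{def-implicit}. Conversely, if $p=x$ is a solution, Lemma \ref{lemma-ineq} gives $f(x)\le f(z)$ for all $z$.
\end{proof}

It remains to check that these mappings are suitable for minimization. The three parts below correspond to Theorems 3.2, 3.5 and 3.7 of \cite{EspNic16}, and the arguments follow those used there and in \cite{Bac13,Jos97,OhtPal15}. The gain is the nonexpansive dependence on the starting point.

\begin{theorem}\label{thm-alg}
Let $X$ be a complete CAT$(\kappa)$ space satisfying \eqref{standing}. Suppose $f\in\Gamma(X)$ has a nonempty set $S$ of minimum points, and let $\lambda_n>0$ with $\sum_n\lambda_n=\infty$.
\begin{itemize}
\item[(i)] If all distances in $X$ are less than $\pi/(2\sqrt{\kappa})$, then the sequence $x_{n+1}=\hJ^f_{\lambda_n}x_n$ $\Delta$-converges to a point of $S$, and
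\[f(x_{n+1})-\min f\le\frac{\pi\,d(x_0,S)^2}{2(\lambda_0+\dots+\lambda_n)}.\]
\item[(ii)] As $\lambda\to\infty$, $\hJ^f_\lambda x_0$ converges to the minimum point of $\Theta_{x_0}$ on $S$.
\item[(iii)] If $X$ is compact, $f=f_1+\dots+f_N$ with each $f_i$ convex and Lipschitz, and $\sum_n\lambda_n^2<\infty$, then the sequence $x_{n+1}=\hJ^{f_N}_{\lambda_n}\cdots\hJ^{f_1}_{\lambda_n}x_n$ converges to a point of $S$.
\end{itemize}
All iterates, as well as the limits in {\rm(ii)} and {\rm(iii)}, are nonexpansive functions of $x_0$.
\end{theorem}
\begin{proof}
Comparison with $y=x$ in \eqref{def-implicit} gives
\begin{equation}\label{eq-descent}
\lambda f(p)+\rho(x,p)^2\le\lambda f(x).
\end{equation}

(i) By \eqref{eq-descent}, $(f(x_n))$ is nonincreasing. For $z\in S$, Lemma \ref{lemma-ineq} yields
\[0\le\frac2\pi\lambda_n\bigl(f(x_{n+1})-f(z)\bigr)\le\rho(x_n,z)^2-\rho(x_{n+1},z)^2.\]
Summation proves the estimate, and Lemma \ref{lemma-Delta} gives $\Delta$-convergence.

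(ii) Write $x=x_0$. In the notation of the previous proof, $\hJ^f_\lambda x=p_\mu$ for some $\mu\ge\lambda$. Let $z$ be the unique minimum point of $\Theta_x$ on $S$. Then
\[\mu\bigl(f(p_\mu)-f(z)\bigr)+\Theta_x(p_\mu)\le\Theta_x(z).\]
For $\mu'\ge\mu$, \eqref{eq-path} gives $2\delta(d(p_\mu,p_{\mu'}))\le\Theta_x(p_{\mu'})-\Theta_x(p_\mu)$. So $\Theta_x(p_\mu)$ is nondecreasing and bounded, and $p_\mu$ converges as $\mu\to\infty$. The limit belongs to $S$ and its $\Theta_x$-value is at most $\Theta_x(z)$, so it equals $z$.

(iii) By \eqref{eq-descent}, all points of the $n$th cycle are within $O(\lambda_n)$ of $x_n$. For $z\in S$, the functions $p\mapsto(f_i(p)-f_i(z))\sin d(p,z)/d(p,z)$ are Lipschitz, and $\text{diam}(X)<\pi$. Adding the inequalities of Lemma \ref{lemma-ineq} over the cycle, we therefore find $c_1,c_2>0$ with
\[\rho(x_{n+1},z)^2\le\rho(x_n,z)^2-c_1\lambda_n\bigl(f(x_n)-f(z)\bigr)+c_2\lambda_n^2.\]
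Hence $(\rho(x_n,z))$ converges for every $z\in S$, and $\liminf_nf(x_n)=\min f$. By compactness a subsequence converges to a point of $S$, and then so does the whole sequence.

The final assertion follows from Theorem \ref{thm-implicit}.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm-sphere}, $J^f_\lambda x=\hJ^f_{\lambda'}x$ with $\lambda'=\lambda h(J^f_\lambda x)/h(x)\in[\lambda/2,2\lambda]$. Thus the convergence statements {\rm(i)} and {\rm(ii)} also hold for the explicit resolvent given by \eqref{def-res} and \eqref{def-Psi}.
\end{remark}

\begin{remark}
Theorem \ref{thm-implicit} has no analogue on the closed hemisphere, if convexity is understood there along geodesics of length less than $\pi$. The indicator function of the equator is convex in this sense. A nonexpansive self-mapping that fixes the equator must preserve the distance to each of its points, since the distances to two antipodal points add up to $\pi$. It is therefore the identity.
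\end{remark}

\end{document}
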